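# ADMISSIBILITY OF RANK-BASED TESTS FOR SHAPE: A MOMENT CRITERION AND A STEIN PHENOMENON

Claude

*Autonomous unpublished manuscript*

We ask which of the signed-rank tests for sphericity of Hallin and Paindaveine can be improved at a fixed sample size $n$. The center is specified, the radial density is not, and the competitors are arbitrary, possibly randomized, tests. For one-sided tests with positive scores and $n\ge4$ the answer is complete: the test is admissible if and only if its scores are not all equal and their increments form a moment sequence. In every other case, a test of the same size is strictly more powerful at every one-sided alternative and every radial density. Wilcoxon scores, van der Waerden scores and Student scores with at least two degrees of freedom meet the criterion. Spearman scores do not, nor do Cauchy scores for large $n$. Constant scores fail because of a Stein effect in the unknown radii. The same effect improves the usual omnibus sign test. In dimension $k$, if $n\ge5k^2$ and the critical value is at least the null mean of the statistic, that test is strictly dominated at every elliptical alternative, although no test based on signs alone dominates it. The omnibus tests with power, Student or van der Waerden scores are also inadmissible, at each fixed level, for all large $n$.

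## 1. Introduction.

1.1. *Optimality at a fixed sample size.* Hallin and Paindaveine [10] test sphericity by weighting the direction of each observation with a score attached to the rank of its distance from the center. When the center is specified, their tests have exact size under all spherical densities. With suitable scores they are asymptotically efficient at a chosen radial density. Paindaveine [17], extending Chernoff and Savage [5], showed that the van der Waerden version Pitman-dominates the Gaussian tests, which are in that sense inadmissible.

These comparisons fix the radial density and let $n$ grow. They do not say whether, for a given $n$, some other test is better at all radial densities at once. John's test [14] has a finite-sample optimality property, but only in the Gaussian model. Recent high-dimensional work, such as [20] on sign tests and [11] on the optimality of Frobenius tests, does not address the question either.

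Little seems to have been published on this question for rank tests of any kind. A unique locally most powerful rank test is admissible among rank tests, but a competitor may use the observations themselves. Even for the two-sample Wilcoxon test, admissibility among all tests has long been regarded as difficult; see [15] for background, and the note [21], which announces an affirmative answer for samples without ties. Eplett [8] proved that linear rank tests are inadmissible in the asymptotic sense of Bahadur. We know of no earlier necessary and sufficient condition on the scores.

We obtain such a condition for one-sided tests of shape. It is an algebraic property of the $n$ scores, and monotonicity does not imply it. For instance, the scores $j$ give an admissible test, while the scores $j^2$ give a test that can be beaten everywhere.

The sign test [2, 9, 19] is a separate case. The directions are maximal invariant under separate rescalings of the observations, and the distances can be made arbitrarily uninformative by spreading out the radial law. One might therefore expect any use of the distances to lose power somewhere. We show that a James–Stein [13] function of four log-distances gains power everywhere. The closest earlier results are those of Portnoy and Stein [18], who gave an inadmissible best invariant test, and of Brown [4] and Berger [1] on invariant estimators.

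1.2. *Elliptical densities, signed ranks and admissibility.* Let $k\ge2$ and place the center at the origin. The observations are
$$
\mathbf X_i=e^{r_i}\mathbf V^{1/2}\mathbf W_i,\qquad i=1,\dots,n .
$$
The $\mathbf W_i$ are uniform on the unit sphere of $\mathbb R^k$, the log-radii $r_i$ have an unspecified common density $q$, and all these variables are independent. The shape matrix $\mathbf V$ is positive definite with determinant one. The null hypothesis is $\mathbf V=\mathbf I$; any other specified shape reduces to this one by a linear map.

Put $T_i:=\log\|\mathbf X_i\|$ and $\mathbf U_i:=\mathbf X_i/\|\mathbf X_i\|$, and let $R_i$ be the rank of $T_i$. For a configuration $\mathbf u=(\mathbf u_1,\dots,\mathbf u_n)$ of unit vectors, define
$$
\xi_{\mathbf V}(\mathbf u_i):=-\tfrac12\log(\mathbf u_i'\mathbf V^{-1}\mathbf u_i),\qquad
\boldsymbol\xi_{\mathbf V}(\mathbf u):=(\xi_{\mathbf V}(\mathbf u_i))_{i\le n},\qquad
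L_{\mathbf V}(\mathbf u):=\prod_{i}e^{k\xi_{\mathbf V}(\mathbf u_i)} .
$$
The sign $\mathbf U_i$ is independent of $r_i$ and has density $e^{k\xi_{\mathbf V}}$ with respect to the uniform law [19]. Also $T_i=r_i+\xi_{\mathbf V}(\mathbf U_i)$. A test $\phi=\phi(\mathbf T,\mathbf U)$, with values in $[0,1]$, therefore has power
$$
\mathrm E_{\mathbf V,q}[\phi]=\mathrm E\int\phi(\mathbf r+\boldsymbol\xi_{\mathbf V}(\mathbf u),\mathbf u)\,L_{\mathbf V}(\mathbf u)\,d\mathbf u, \tag{1.1}
$$
where $d\mathbf u$ is the uniform law on configurations and the expectation is over $\mathbf r$.

Given positive scores $K_1,\dots,K_n$, let
$$
\mathbf S_K:=\sum_{i=1}^nK_{R_i}\Big(\mathbf U_i\mathbf U_i'-\frac1k\mathbf I\Big).
$$
We study the tests
$$
\phi_K:=I[\,\|\mathbf S_K\|^2>c\,]\qquad\text{and}\qquad\phi_{K,\mathbf H}:=I[\,\operatorname{tr}(\mathbf H\mathbf S_K)>c\,].
$$
The *omnibus* test $\phi_K$ is that of [10], where $K_j=K(j/(n+1))$ for a score function $K$. Its alternative is $\mathbf V\ne\mathbf I$. The *one-sided* test $\phi_{K,\mathbf H}$ uses a nonzero symmetric matrix $\mathbf H$ of trace zero, and its alternative is $\mathbf V=e^{2\tau\mathbf H}$, $\tau>0$. For $k=2$, examples are a positive correlation between equally dispersed coordinates and a ratio of scales larger than one.

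The size $\alpha$ of either test does not depend on $q$, and we always assume $0<\alpha<1$. A test $\phi$ *dominates* it if $\mathrm E_{\mathbf I,q}[\phi]\le\alpha$ for all $q$, and $\phi$ has at least the same power at every alternative $(\mathbf V,q)$ and larger power at one of them. A test that is not dominated is *admissible*. Power is $L^1$-continuous in $q$, so restricting to smooth positive densities would give the same notion.

1.3. *Outline of the paper.* Section 2 introduces the moment condition, relates it to mixtures of i.i.d. laws and checks it for the usual scores. Section 3 states the main result, the characterization of admissible one-sided tests. Section 4 treats the omnibus tests, and Section 5 lists what is left open. The proofs are in the Appendix.

1.4. *Notation.* Matrix norms are Frobenius norms. We write $t_{(1)}\le\dots\le t_{(n)}$ for the ordered coordinates of $\mathbf t\in\mathbb R^n$, $\mathbf 1$ for the vector of ones, and $\mathbf K_R:=(K_{R_1},\dots,K_{R_n})'$. A function on $\mathbb R^n$ is *translation-invariant* if it is constant along lines parallel to $\mathbf 1$. The letter $C$ denotes a positive constant that may change from line to line and never depends on $q$.

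## 2. Moment scores.

Let $d_j:=K_{j+1}-K_j$.

ASSUMPTION (M). There is a finite positive measure $\rho$ on $[0,1]$, possibly zero, such that
$$
d_j=\int_0^1x^{j-1}(1-x)^{n-1-j}\,d\rho(x),\qquad j=1,\dots,n-1 .
$$

The vectors $(d_j)$ of this form make up a closed convex cone, the one generated by the positive geometric sequences. Assumption (M) implies that the scores are nondecreasing and, by the Cauchy–Schwarz inequality, that
$$
d_j^2\le d_{j-1}d_{j+1}. \tag{2.1}
$$
Its statistical meaning is the following.

PROPOSITION 2.1. *Let the scores satisfy (M) and have mean $k$. For every $\varepsilon>0$, the function*
$$
M_\varepsilon(\mathbf t):=\exp\Big(-\sum_j(K_j-k)\,t_{(j)}-\varepsilon\sum_i|t_i|\Big)
$$
*belongs to the closed convex cone of $L^1(\mathbb R^n)$ generated by the product densities $q(t_1)\cdots q(t_n)$.*

PROOF. See Appendix (Section A.1). □

If $\mathbf r$ is given a density proportional to $M_\varepsilon$ and $\varepsilon\to0$, the likelihood of $\mathbf V$ becomes $\exp(-\sum_jK_j\log\delta_{(j)})$, where $\delta_i=\|\mathbf V^{-1/2}\mathbf X_i\|$. The sum in the exponent is the analogue for shape of Jaeckel's rank dispersion [12]. Under (M), that dispersion thus arises from averaging likelihoods over the radial density. The prior makes $\log q$ a process with independent increments, a device familiar in Bayesian nonparametrics [6]. For Wilcoxon scores the process is a Brownian motion with drift.

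Up to positive factors, the nonconstant score functions of [10] are quantile functions. The power score $u^s$ corresponds to the beta law with parameters $(1/s,1)$, the Student $t_\nu$ score to the beta law with parameters $(k/2,\nu/2)$, and the van der Waerden score to the gamma law with shape $k/2$.

PROPOSITION 2.2. *Let $K_j=K(j/(n+1))$.*

(i) *If $K$ is the quantile function of a beta law with both parameters at least one, or of a gamma law with shape at least one, then (M) holds for every $n$.*

(ii) *If $K'$ is positive and strictly log-concave, then (M) fails for every $n\ge4$.*

(iii) *If $K'$ is positive and continuous and $K'(u)\to0$ as $u\to1$, then (M) fails for all large $n$.*

PROOF. See Appendix (Section A.2). □

## 3. Admissible one-sided tests.

3.1. *The characterization.* The following is our main result.

PROPOSITION 3.1. *Let $k\ge2$, $n\ge4$ and $0<\alpha<1$, and let the scores be positive. Then $\phi_{K,\mathbf H}$ is admissible if and only if the scores are not all equal and satisfy (M). More precisely:*

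(i) *If the scores are not all equal and satisfy (M), every level $\alpha$ test that is everywhere at least as powerful as $\phi_{K,\mathbf H}$ equals it almost everywhere.*

(ii) *If (M) fails, some scale-invariant test has size exactly $\alpha$ under every $q$ and is strictly more powerful than $\phi_{K,\mathbf H}$ for every $\tau>0$ and every $q$.*

(iii) *If the scores are all equal, the conclusion of (ii) holds as well.*

PROOF. See Appendix (Sections A.3–A.5). □

The criterion involves neither the level nor the direction $\mathbf H$. Combining it with Proposition 2.2 gives Table 1.

TABLE 1. *Admissibility of one-sided tests with the scores of [10], for $n\ge4$*

| Scores | Status |
|---|---|
| Sign | inadmissible |
| $u^s$ with $0<s\le1$, including Wilcoxon | admissible |
| $u^s$ with $s>1$, including Spearman | inadmissible |
| van der Waerden, and Student with $\nu\ge2$ | admissible |
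| Student with $\nu<2$, including Cauchy | inadmissible for large $n$; for all $n\ge4$ if $k=2$ |

3.2. *Two sources of improvement.* Part (ii) uses the fact that the radii are i.i.d. If (M) fails, a nonnegative polynomial separates the increments from the moment cone. We modify the test so that its leading gain in power is that polynomial, multiplied by a square and evaluated at local averages of $q$. The gain is then positive whatever $q$ may be.

Part (iii) uses only exchangeability. On a patch of the boundary of the critical region, the critical value is lowered by
$$
\frac{\varepsilon\,(T_1-T_2)}{\varepsilon^{-2}+\sum_{i\le4}(T_i-\bar T)^2},\qquad \bar T:=\frac14\sum_{i\le4}T_i . \tag{3.1}
$$
Four log-distances give three contrasts, which is the smallest dimension in which the Stein effect operates.

## 4. Tests against all elliptical alternatives.

4.1. *The sign test.* Let $\phi_S:=I[Q>c]$, where $Q:=\|\sum_i(\mathbf U_i\mathbf U_i'-\mathbf I/k)\|^2$. The null mean of $Q$ is $n(k-1)/k$.

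No test based on the signs dominates $\phi_S$. Indeed, take $\mathbf V=e^{2\tau\mathbf H}$ and average $L_{\mathbf V}$ over $\mathbf H$ uniform on the unit sphere of traceless symmetric matrices. The result is $1+\tau^2(C_1Q-C_2)+O(\tau^3)$, with $C_1>0$. A level $\alpha$ test based on the signs that is at least as powerful as $\phi_S$ therefore has size $\alpha$, and it equals $\phi_S$ by the Neyman–Pearson lemma.

PROPOSITION 4.1. *Let $n\ge5k^2$ and $c>4k(k-1)$; the second condition holds whenever $c$ is at least the null mean of $Q$. Then some test, invariant under orthogonal and scale transformations, has the same size as $\phi_S$ under every $q$ and is strictly more powerful for every $\mathbf V\ne\mathbf I$ and every $q$.*

PROOF. See Appendix (Section A.6). □

The proof, like that of Proposition 3.1(iii), applies to any exchangeable $\mathbf r$ independent of the $\mathbf W_i$. After averaging the improved test over permutations of the sample, the domination therefore holds for arbitrary deterministic radii too.

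4.2. *Nonconstant scores.* Here the improvement extends beyond the elliptical model.

PROPOSITION 4.2. *Let the scores be positive and nondecreasing. Suppose that $K_{j+1}/K_j\ne K_{l+1}/K_l$ for some $j,l$ with $j+2\le l\le n-1$, and that*
$$
\sqrt c>K_j+K_{j+1}+K_l+K_{l+1}+\tfrac12\sqrt k\,K_n .
$$
*Then some test has the same size as $\phi_K$ under every spherical density, at least the same power under every density on $\mathbb R^k$, and larger power under some elliptical densities.*

PROOF. See Appendix (Section A.7). □

COROLLARY 4.1. *Fix $k$ and $\alpha$. With sign, power, Student or van der Waerden scores, the omnibus test of size $\alpha$ is inadmissible for all large $n$.*

PROOF. By Proposition 4.1 of [10], $\|\mathbf S_K\|^2/n$ converges under the null to a positive multiple of a chi-square variable. Hence $c/n$ has a positive limit, which settles the sign test. The other score functions are monotone and square integrable, so $K_n^2=o(n)$. For $n\ge5$, the ratio condition can fail only if the scores form a geometric progression. If that happened for infinitely many $n$, then $\log K$ would be affine, contradicting $K(0+)=0$. □

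## 5. Scope of the results.

The center is specified throughout. The dominating tests are constructed to settle admissibility, and we do not claim that their gains are of practical size. They are compatible with the asymptotic efficiency established in [10].

For one-sided tests with positive scores and $n\ge4$, the classification is complete. For omnibus tests it is not: we leave open small critical values, the sign test with $n<5k^2$, and scores outside the scope of Proposition 4.2, such as geometric progressions.

## APPENDIX

**A.1. Proof of Proposition 2.1.** Suppose first that $\rho$ has finite support in $(0,1)$. For $l=0,\dots,n$, let $\Psi(l):=-\sum_{j>n-l}(K_j-k)$. Then $\Psi(0)=\Psi(n)=0$. Substituting $y=(1-x)/x$ in (M) gives
$$
\Psi(l+1)-2\Psi(l)+\Psi(l-1)=d_{n-l}=\sum_ym_y\,y^{l-1},\qquad1\le l\le n-1,
$$
a finite sum over $y>0$ with $m_y\ge0$.

Let $Z$ be the sum of a linear drift and the following independent processes: a Brownian motion with variance rate $m_1$ and, for each $y\ne1$, a Poisson process with rate $m_y/(y-1)^2$ and jump size $\log y$. The function $l\mapsto\log\mathrm E[e^{l(Z(t+1)-Z(t))}]$ vanishes at zero and has the same second differences as $\Psi$. For a suitable drift it therefore equals $\Psi$ on $\{0,\dots,n\}$.

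Start $Z$ from zero at time $-b$. For $\mathbf t\in[-b,b]^n$, independence of the increments and $\Psi(n)=0$ give
$$
\mathrm E\prod_ie^{Z(t_i)}=\exp\Big(\sum_{j<n}\Psi(n-j)(t_{(j+1)}-t_{(j)})\Big)=\exp\Big(-\sum_j(K_j-k)t_{(j)}\Big). \tag{A.1}
$$
Thus $M_\varepsilon I_{[-b,b]^n}$ is the expected $n$-fold product of the random function $e^{Z(t)-\varepsilon|t|}I[|t|\le b]$, and it belongs to the cone.

Now let $b\to\infty$, and then approximate a general $\rho$ weakly by measures of the above kind. Both limits hold in $L^1$, because $\Psi\le0$ implies $M_\varepsilon\le e^{-\varepsilon\sum|t_i|}$. □

**A.2. Proof of Proposition 2.2.** (i) The moment cone is closed, and gamma quantiles are limits of rescaled beta quantiles. It is thus enough to treat a beta law with parameters $a,b>1$. Let $B$ be its distribution function, continued analytically to the upper half-plane. We show that $K=B^{-1}$ extends to a holomorphic map of the upper half-plane into itself.

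Fix $u\in(0,1)$ and $\gamma\in(0,\pi)$. Solve $B(z(s))=u+se^{i\gamma}$ for $s\ge0$, that is,
$$
z'=Ce^{i\gamma}z^{1-a}(1-z)^{1-b},\qquad z(0)=K(u).
$$
Let $\theta_0=\arg z$ and $\theta_1=-\arg(1-z)$ be the base angles of the triangle with vertices $0,1,z$. The direction of $z'$ is $\psi=\gamma-(a-1)\theta_0+(b-1)\theta_1$. Moreover, $\theta_0'$ has the sign of $\sin(\psi-\theta_0)$, and $\theta_1'$ has the sign of $\sin(\psi+\theta_1)$.

Initially $\theta_0<\psi<\pi-\theta_1$. At a first time when $\psi=\theta_0$, we would have $\theta_0'=0$ and $\theta_1'>0$. Then $(\psi-\theta_0)'>0$, which is impossible. Similarly, a first time when $\psi+\theta_1=\pi$ would give $(\psi+\theta_1)'<0$. So both inequalities persist and $\operatorname{Im}z$ increases. Since $|z'|\le C(\operatorname{Im}z)^{2-a-b}$, the solution exists for all $s$.

The germ of $K$ at $u$ thus continues along every ray into the upper half-plane, with positive imaginary part. The continuations from different points $u$ agree, since those from nearby points do. The Pick–Nevanlinna representation ([7], Chapter II) now yields
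$$
K'(u)=\beta+\int_{\mathbb R\setminus(0,1)}(x-u)^{-2}\,d\mu(x)
$$
with $\beta\ge0$ and $\mu$ a positive measure. Because $(x-u)^{-2}=\int_0^\infty se^{-s|x-u|}\,ds$, the derivative $K'$ is a positive mixture of exponential functions of $u$. Hence $(d_j)$ is a positive mixture of geometric sequences.

(ii) With $h=1/(n+1)$, the ratio $d_{j+1}/d_j$ is a weighted mean of the strictly decreasing function $K'(u+h)/K'(u)$ over $[jh,(j+1)h]$. It decreases strictly in $j$, contrary to (2.1).

(iii) If (2.1) held for infinitely many $n$, then $\log K'$ would be convex on $(0,1)$, hence bounded below. □

**A.3. Proof of Proposition 3.1(i).** In Sections A.3–A.5 the scores are rescaled to have mean $k$. The limiting argument below follows Blyth [3] and Lehmann and Stein [16].

Write $\phi^*=\phi_{K,\mathbf H}$ and $S=\operatorname{tr}(\mathbf H\mathbf S_K)$, and let $\phi$ be a competitor as in the statement. With $\mathbf V=e^{2\tau\mathbf H}$, put
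$$
B(\tau):=\iint(\phi-\phi^*)(\mathbf t,\mathbf u)\,M_\varepsilon(\mathbf t-\boldsymbol\xi_{\mathbf V}(\mathbf u))\,L_{\mathbf V}(\mathbf u)\,d\mathbf t\,d\mathbf u .
$$
By Proposition 2.1, $B(0)\le0$ and $B(\tau)\ge0$ for $\tau>0$. The function $M_\varepsilon$ has an integrable weak gradient, and $\xi_{\mathbf V}(\mathbf u_i)=\tau\mathbf u_i'\mathbf H\mathbf u_i+O(\tau^2)$. So $B$ is differentiable at zero, $B(0)=0$, and
$$
0\le B'(0)=\iint(\phi-\phi^*)\Big(S+\varepsilon\sum_i\operatorname{sign}(t_i)\,\mathbf u_i'\mathbf H\mathbf u_i\Big)M_\varepsilon .
$$

Let $I_\varepsilon:=\iint|\phi-\phi^*|\,|S-c|\,M_\varepsilon$. Subtracting $cB(0)$ gives, for every $\eta>0$,
$$
I_\varepsilon\le C\varepsilon\iint|\phi-\phi^*|M_\varepsilon\le\frac{C\varepsilon}{\eta}I_\varepsilon+C\varepsilon\,\mathrm P_0[|S-c|\le\eta]\int M_\varepsilon .
$$
Here $\mathrm P_0$ denotes the null law, under which $S$ is independent of $\mathbf T$.

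The scores are nondecreasing and not all equal, so $\Psi(l)<0$ for $0<l<n$. By the second equality in (A.1), $M_\varepsilon(\mathbf t)\le\exp(-(t_{(n)}-t_{(1)})/C-\varepsilon|t_1|)$. Hence $\int M_\varepsilon\le C/\varepsilon$, and $I_\varepsilon\le C\,\mathrm P_0[|S-c|\le\eta]$ for small $\varepsilon$.

Let $\varepsilon\downarrow0$, using monotone convergence, and then let $\eta\downarrow0$. Since $S$ has no atoms, $\phi=\phi^*$ almost everywhere. □

**A.4. Proof of Proposition 3.1(ii).**

*Step 1: a kernel with positive expectation.* The increments lie outside the moment cone. By separation, there is a form $P(x,y)=\sum_{j=1}^{n-1}\pi_jx^{j-1}y^{n-1-j}$ that is nonnegative for $x,y\ge0$ and has $\sum\pi_jd_j<0$. After adding a small multiple of $(x+y)^{n-2}$, we may assume $P(x,y)\ge(x+y)^{n-2}/C$. Write
$$
(x-y)^2P(x,y)=\sum_{j=0}^n\kappa_jx^jy^{n-j}.
$$
Let $\mathbf z^j$ consist of $j$ zeros followed by $n-j$ ones, and let $D(\mathbf t):=\sum K_jt_{(j)}$. The second differences of $j\mapsto D(\mathbf z^j)$ are $-d_j$. Therefore
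$$
\sum_j\kappa_j=0,\qquad\sum_j\kappa_jD(\mathbf z^j)=-\sum_j\pi_jd_j>0. \tag{A.2}
$$

Take a smooth probability density $\varrho$ supported in $[-h,h]$, and set
$$
B(\mathbf t):=\int\prod_i\varrho(t_i-x)\,dx,\qquad N_\delta(\mathbf t):=\sum_j\kappa_je^{-k\delta(n-j)}B(\mathbf t-\mathbf z^j).
$$
Let $\tilde q(x):=\mathrm E[\varrho(r_1/\delta-x)]$ and $\hat q(x):=e^{-k\delta}\tilde q(x+1)$. By independence and the triangle inequality in $L^n$,
$$
\mathrm E[N_\delta(\mathbf r/\delta)]=\int(\tilde q-\hat q)^2P(\tilde q,\hat q)\ge C^{-1}\|\tilde q-\hat q\|_n^n\ge C^{-1}(1-e^{-k\delta})^n\|\tilde q\|_n^n .
$$
For $A>0$, we have $\mathrm P[r_{(n)}-r_{(1)}\le A]\le\int\mathrm P[x\le r_1\le x+A+1]^n\,dx$. The probability inside the integral is bounded by a fixed finite combination of translates of $\tilde q(\cdot/\delta)$. Thus, for all $q$,
$$
\mathrm E[N_\delta(\mathbf r/\delta)]\ge C_{\delta,A}^{-1}\,\mathrm P[r_{(n)}-r_{(1)}\le A]>0. \tag{A.3}
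$$

*Step 2: a vector field.* All functions in this step are translation-invariant. Their supports and integrals refer to the hyperplane $\mathbf 1^\perp$, on which $B$ is supported within $O(h)$ of the origin. The smooth field
$$
\mathbf G_\delta(\mathbf t):=-\sum_j\kappa_j\,\mathbf z^j\int_0^1e^{-xk\delta(n-j)}B(\mathbf t-x\mathbf z^j)\,dx
$$
satisfies
$$
\operatorname{div}\mathbf G+\delta k\,\mathbf 1'\mathbf G=N_\delta , \tag{A.4}
$$
as one sees by integrating a total derivative in $x$ and using $\sum\kappa_j=0$.

Let $F(\mathbf t)$ be the maximum of $\mathbf K_R'\mathbf G_0(\mathbf t)$ over the rank vectors $R$ compatible with $\mathbf t$, ties being broken in all possible ways. This function is bounded, upper semicontinuous and compactly supported. Since $\nabla D=\mathbf K_R$ almost everywhere,
$$
\int F=-\int B(\mathbf t)\sum_j\kappa_j\{D(\mathbf t+\mathbf z^j)-D(\mathbf t)\}\,d\mathbf t .
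$$
By (A.2), this is negative for small $h$. Fix such an $h$.

Take an open ball $\mathcal B\subset\mathbf 1^\perp$ containing a compact set that supports all the $\mathbf G_\delta$. There is a smooth function $s$ with integral zero such that $s>F$ in $\mathcal B$, $s=0$ outside $\mathcal B$, and $s$ is radial and decreasing near $\partial\mathcal B$. To obtain it, majorize $F$ by a continuous function with compact support in $\mathcal B$ and negative integral. Smooth this function slightly, and add the appropriate multiple of a radial decreasing bump that is positive on $\mathcal B$.

There is also a smooth field $\mathbf Y\perp\mathbf 1$, vanishing outside $\mathcal B$, with $\operatorname{div}\mathbf Y=s$ and with $\|\mathbf Y\|\le Cs$ near $\partial\mathcal B$. Indeed, near the boundary we integrate $s$ radially inward, and we cut off the resulting field. What remains of $s$ has compact support in $\mathcal B$ and integral zero, so it is the divergence of a smooth field compactly supported in $\mathcal B$.

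Now put
$$
\mathbf G:=\mathbf G_\delta-\frac{s}{nk}\mathbf 1+\delta\mathbf Y .
$$
This field still satisfies (A.4). The function $s-F$ is bounded away from zero on compact subsets of $\mathcal B$, and near $\partial\mathcal B$ we have $\mathbf G=-s\,(\mathbf 1+O(\delta))/(nk)$. Hence, for a small $\delta>0$ which we now fix, $\mathbf K_R'\mathbf G(\mathbf t)<0$ for every $\mathbf t\in\mathcal B$ and every compatible $R$.

Each point of the closed ball has a neighborhood on which $\mathbf G$ stays in a simplicial cone whose generators satisfy the same strict inequalities. At boundary points, take a narrow cone around $-\mathbf 1$. A partition of unity therefore gives a finite decomposition
$$
\delta\,\mathbf G(\mathbf t/\delta)=\sum_lf_l(\mathbf t)\,\mathbf v_l .
$$
Here the $f_l\ge0$ are smooth, translation-invariant and compactly supported, and $\mathbf K_R'\mathbf v_l<0$ wherever $f_l>0$. By (A.4),
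$$
\sum_l\{\mathbf v_l'\nabla f_l(\mathbf t)+k\,(\mathbf 1'\mathbf v_l)f_l(\mathbf t)\}=N_\delta(\mathbf t/\delta). \tag{A.5}
$$

*Step 3: bounds uniform in the alternative.* Let $h_-<h_+$ be the extreme eigenvalues of $\mathbf H$, with unit eigenvectors $\mathbf e_-$ and $\mathbf e_+$. Put $\mathbf e(\gamma):=\cos\gamma\,\mathbf e_-+\sin\gamma\,\mathbf e_+$. Since $0<\alpha<1$, there is $\gamma_0\in(0,\pi/2)$ with $nk\,\mathbf e(\gamma_0)'\mathbf H\mathbf e(\gamma_0)=c$.

For $\mathbf V=e^{2\tau\mathbf H}$, let $\lambda:=1-e^{-2\tau(h_+-h_-)}\in(0,1)$. For unit vectors $\mathbf w$,
$$
\xi_{\mathbf V}(\mathbf w)-\tau h_-=-\tfrac12\log(1-\mathbf w'\mathbf A\mathbf w),\qquad\mathbf 0\le\mathbf A\le\lambda\mathbf I,\quad\mathbf A\mathbf e_-=\mathbf 0 .
$$
Here $1-\mathbf w'\mathbf A\mathbf w\ge(\mathbf w'\mathbf e_-)^2$. On a fixed neighborhood of $\mathbf e(\gamma_0)$, it follows that, uniformly in $\tau>0$,
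$$
\|\xi_{\mathbf V}-\tau h_-\|_{C^2}\le C\lambda,\qquad\frac{d}{d\gamma}\xi_{\mathbf V}(\mathbf e(\gamma))\ge\lambda/C . \tag{A.6}
$$

*Step 4: the improved test.* Let $E_l^\pm$ be the product, over $i\le n$, of the caps of radius $\eta^2$ centered at $\mathbf e(\gamma_0\pm\eta v_{l,i})$. On $E_l^\pm$,
$$
\operatorname{tr}(\mathbf H\mathbf S_K)-c=\pm\eta\,(h_+-h_-)\sin(2\gamma_0)\,\mathbf K_R'\mathbf v_l+O(\eta^2).
$$
For small $\eta$, whenever $f_l(\mathbf T)>0$, the test $\phi_{K,\mathbf H}$ thus accepts on $E_l^+$ and rejects on $E_l^-$. With $a:=1/\sup\sum_lf_l$, the function
$$
\phi:=\phi_{K,\mathbf H}+a\sum_lf_l(\mathbf T)\{I[\mathbf U\in E_l^+]-I[\mathbf U\in E_l^-]\}
$$
is therefore a scale-invariant test. Its size is $\alpha$, because all the $E_l^\pm$ have the same measure.

Let $\dot\xi$ be the derivative in (A.6) at $\gamma_0$. On $E_l^\pm$,
$$
\boldsymbol\xi_{\mathbf V}(\mathbf u)=\xi_{\mathbf V}(\mathbf e(\gamma_0))\mathbf 1\pm\eta\dot\xi\,\mathbf v_l+O(\lambda\eta^2).
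$$
Insert this in (1.1), expand $\mathbf x\mapsto e^{k\mathbf 1'\mathbf x}f_l(\mathbf r+\mathbf x)$ to first order and use (A.5). The gain in power is a positive multiple of
$$
2\eta\dot\xi\;\mathrm E[N_\delta(\mathbf r/\delta)]+O(\lambda\eta^2)\,\mathrm P[r_{(n)}-r_{(1)}\le A],
$$
where neither $A$ nor the implied constant depends on $\eta$, $\tau$ or $q$. By (A.3) and (A.6), a single small $\eta$ makes this positive for all $\tau>0$ and all $q$. □

**A.5. The Stein perturbation and the proof of Proposition 3.1(iii).** Let $Q$ be a smooth function of the signs, and let $\phi_0=I[Q>c]$. Let $\Sigma_0$ be a compact set of regular points of the level set $\{Q=c\}$. The flow of $\nabla Q/\|\nabla Q\|^2$ gives coordinates $(y,s)\in\Sigma_0\times[-s_0,s_0]$ on a collar $\mathcal N$, with $Q=c+s$. In these coordinates $d\mathbf u=J(y,s)\,dy\,ds$, where $J\ge J_0>0$.

Fix a subset $\Sigma\subset\Sigma_0$ of positive area. Put $\mu:=J_0\operatorname{area}(\Sigma)$, and write $\langle\cdot\rangle$ for the average over $y\in\Sigma$. Let $\mathbf z$ be the vector of the first four coordinates of $\mathbf t$, centered at their mean. For $0<\varepsilon<1$, set
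$$
\omega(\mathbf t):=\frac1{\varepsilon^{-2}+\|\mathbf z\|^2},\qquad b(\mathbf t):=\varepsilon(t_1-t_2)\,\omega(\mathbf t),\qquad\Delta:=\mathrm E[\omega(\mathbf r)]>0 .
$$
Thus $b(\mathbf T)$ is the quantity (3.1). Direct computation gives
$$
|b|\le2\varepsilon\sqrt\omega\le2\varepsilon^2,\quad\|\nabla b\|\le C\varepsilon\omega,\quad\|\nabla^2b\|\le C\varepsilon^2\omega,\quad\frac{\omega(\mathbf t+\mathbf x)}{\omega(\mathbf t)}\le2(1+\|\mathbf x\|^2). \tag{A.7}
$$
For $2\varepsilon^2<s_0$, define a test $\phi_1$ that equals $\phi_0$ off $\mathcal N$ and, on $\mathcal N$,
$$
\phi_1:=\phi_0+\frac{J_0}{J}\,I[y\in\Sigma]\,\{I[s>-b(\mathbf T)]-I[s>0]\}.
$$
Its size exceeds that of $\phi_0$ by $\mu\,\mathrm E[b(\mathbf r)]$, which is zero by exchangeability.

LEMMA A.1. *Let $\xi$ be a smooth function on the sphere, and put $\boldsymbol\xi=(\xi(\mathbf u_i))_{i\le n}$ and $L=e^{k\mathbf 1'\boldsymbol\xi}$. Suppose that $\|\boldsymbol\xi\|$ and $\|\partial_s\boldsymbol\xi\|$ are at most $\lambda\le\lambda_0$ on $\mathcal N$. Let $\ell_0(s):=\langle L\rangle$ and $\ell_i(s):=\langle L\,\xi(\mathbf u_i)\rangle$, and let $\beta\ge\lambda^2$ bound $|\ell_i'|$ for $i=0,\dots,4$. Then, for small $\varepsilon$,*
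$$
\mathrm E\int(\phi_1-\phi_0)(\mathbf r+\boldsymbol\xi,\mathbf u)\,L\,d\mathbf u=\mu\varepsilon\Delta\,\{\vartheta\,(\ell_1(0)-\ell_2(0))+O(\varepsilon\beta)\}
$$
*for some $\vartheta\in[1/3,1]$. The range of $\varepsilon$ and the implied constant depend only on $n$, $k$, $s_0$ and $\lambda_0$.*

PROOF. Fix $\mathbf r$ and $y$, and write $b_0=b(\mathbf r)$ and $\omega=\omega(\mathbf r)$. For small $\varepsilon$, the function $s\mapsto s+b(\mathbf r+\boldsymbol\xi(y,s))$ is increasing and has a unique zero $-b_1$. By (A.7), $b_1-b_0=O(\lambda\varepsilon\omega)$, and hence
$$
b_1-b_0=\nabla b(\mathbf r)'\boldsymbol\xi(y,-b_0)+O(\lambda^2\varepsilon^2\omega).
$$
The integral over $\mathbf u$ in the statement equals $\mu\langle\int_{-b_1}^0L\,ds\rangle$. Splitting the inner integral at $-b_0$ gives
$$
\begin{aligned}
\Big\langle\int_{-b_1}^0L\,ds\Big\rangle
&=\int_{-b_0}^0\ell_0(s)\,ds+\sum_{i\le4}\partial_ib(\mathbf r)\,\ell_i(-b_0)+O(\lambda^2\varepsilon^2\omega)\\
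&=b_0\,\ell_0(0)+\sum_{i\le4}\partial_ib(\mathbf r)\,\ell_i(0)+O(\beta\varepsilon^2\omega).
\end{aligned}
$$
By exchangeability, $b$, $\partial_3b$ and $\partial_4b$ have mean zero, and
$$
\mathrm E[\partial_1b]=-\mathrm E[\partial_2b]=\varepsilon\,\mathrm E[\omega-(z_1-z_2)^2\omega^2]=\varepsilon\,\mathrm E[\omega-\tfrac23\|\mathbf z\|^2\omega^2].
$$
Since $\|\mathbf z\|^2\omega\le1$, the last expression lies between $\varepsilon\Delta/3$ and $\varepsilon\Delta$. □

To prove Proposition 3.1(iii), take $Q=k\sum\mathbf u_i'\mathbf H\mathbf u_i$. Choose angles $\gamma_1,\dots,\gamma_n$ close to $\gamma_0$, with $\gamma_1>\gamma_2$, such that $Q=c$ at $(\mathbf e(\gamma_i))_{i\le n}$. This is a regular point. Let $\Sigma=\Sigma_0$ be a small patch around it.

Apply the lemma to $\xi=\xi_{\mathbf V}-\tau h_-$. Since $b$ is translation-invariant, subtracting this constant only multiplies the gain in power by a positive factor. By (A.6), we can take $\beta=C\lambda$, and $\ell_1(0)-\ell_2(0)\ge\lambda/C$, uniformly in $\tau$. A single small $\varepsilon$ thus makes the gain positive for all $\tau>0$ and all $q$. □

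**A.6. Proof of Proposition 4.1.** Lemma A.1 will handle any compact set of shapes. A second perturbation is needed for nearly singular shapes.

*Step 1: a boundary configuration.* Write $\bar{\mathbf w}$ for $\mathbf w$ with the sign of its last coordinate reversed. Let $m=\lfloor(n-1)/2\rfloor$, and consider configurations
$$
(\mathbf w_1,\bar{\mathbf w}_1,\mathbf w_1,\mathbf w_2,\bar{\mathbf w}_2,\dots,\mathbf w_m,\bar{\mathbf w}_m),
$$
followed by the first basis vector $\mathbf e_1$ if $n$ is even.

Suppose that the $\mathbf w_l$ run cyclically through the canonical basis $\mathbf e_1,\dots,\mathbf e_k$. Complete cycles contribute nothing to $\mathbf S:=\sum(\mathbf u_i\mathbf u_i'-\mathbf I/k)$. At most $2k$ terms remain, each of squared norm $(k-1)/k$, so $Q\le4k(k-1)<c$.

Perturb the $\mathbf w_l$ slightly, so that all their coordinates are nonzero and any $k$ of them are linearly independent. Then multiply their first coordinates by $t\ge1$ and renormalize. As $t\to\infty$, $Q$ tends to its maximum, which exceeds $c$. For some $t$ we obtain a configuration $y_0$ with $Q=c$. A subspace of dimension $j<k$ contains at most $2j+2\le4j$ of its points.

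The point $y_0$ is regular. Otherwise $\mathbf w_1$ and $\bar{\mathbf w}_1$ would be eigenvectors of $\mathbf S$. Both are close to $\mathbf e_1$, so they would share an eigenvalue, and $\mathbf e_k$, which is parallel to their difference, would be an eigenvector too. By mirror symmetry, $\mathbf e_k$ is an eigenvector of $\mathbf S-\mathbf w_1\mathbf w_1'$. It would then be an eigenvector of $\mathbf w_1\mathbf w_1'$, which is false.

Let $\Sigma_0$ be a small compact $O(k)$-invariant neighborhood, within $\{Q=c\}$, of the orbit of $y_0$. By compactness, we can choose the collar $\mathcal N$ and a number $\eta_0\in(0,1)$ so that no configuration in $\mathcal N$ has more than $4j$ points within distance $\eta_0$ of a subspace of dimension $j<k$. Let $\Sigma$ be the $\eta$-neighborhood of the orbit in $\Sigma_0$, and construct $\phi_1$ as in Section A.5.

*Step 2: the second perturbation.* Let $\mathcal A:=\{Q\le c\}$ and $\mathcal R:=\mathcal N\cap\{Q>c\}$. For a constant $a>0$ and small $\varepsilon$, the function
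$$
\phi_2:=\phi_S+a\mu\varepsilon\,\omega(\mathbf T)\Big\{I[\mathbf U\in\mathcal A]-\frac{\mathrm P_0[\mathcal A]}{\mathrm P_0[\mathcal R]}I[\mathbf U\in\mathcal R]\Big\}
$$
is a test of size $\alpha$. Our competitor is $(\phi_1+\phi_2)/2$, which has the stated invariance. Write the gains in power of $\phi_1$ and $\phi_2$ over $\phi_S$ as $\mu\varepsilon\Delta G_1$ and $\mu\varepsilon\Delta G_2$. We must arrange that $G_1+G_2>0$.

Let $\sigma_1^2\ge\dots\ge\sigma_k^2$ be the eigenvalues of $\mathbf V$. Put $\lambda:=\|\log\mathbf V\|$ and $p:=\sigma_k^k\le1$. Then $p$ is the minimum of the density $e^{k\xi_{\mathbf V}}$, and the sets $\{p\ge p_*\}$ with $p_*>0$ are compact.

*Step 3: compact sets of shapes.* Constants in this step depend on $p_*$, but not on $\eta$, $\varepsilon$ or $a$. A smooth function of the traceless matrix $\log\mathbf V$ that is invariant under orthogonal conjugation has zero gradient at the origin. If it also vanishes there, it is $O(\lambda^2)$.

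This observation applies to the derivatives $\ell_i'$ in Lemma A.1. It also applies to $G_2$, whose second derivatives are $O(a)$ because those of $\omega$, up to order two, are $O(\omega)$. Finally, it applies to the $y$-derivatives of
$$
\Gamma(y,\mathbf V):=\int_{O(k)}L_{\mathbf V}(\mathbf Oy)\{\xi_{\mathbf V}(\mathbf O\mathbf u_1)-\xi_{\mathbf V}(\mathbf O\mathbf u_2)\}\,d\mathbf O,\qquad y=(\mathbf u_1,\dots,\mathbf u_n).
$$
Note that $\ell_1(0)-\ell_2(0)=\langle\Gamma(y,\mathbf V)\rangle$.

At $y_0$, write $\xi=\xi_{\mathbf V}(\mathbf O\mathbf w_1)$ and $\bar\xi=\xi_{\mathbf V}(\mathbf O\bar{\mathbf w}_1)$. Then $L_{\mathbf V}(\mathbf Oy_0)=e^{k\xi}\tilde L$, where $\tilde L$ is unchanged when $\mathbf O$ is composed with the mirror reflection. That composition exchanges $\xi$ and $\bar\xi$, so
$$
\Gamma(y_0,\mathbf V)=\frac12\int\tilde L\,(e^{k\xi}-e^{k\bar\xi})(\xi-\bar\xi)\,d\mathbf O
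\ge\frac1C\int\big(\operatorname{tr}[\mathbf V^{-1}\mathbf O(\mathbf w_1\mathbf w_1'-\bar{\mathbf w}_1\bar{\mathbf w}_1')\mathbf O']\big)^2d\mathbf O .
$$
The orthogonal conjugates of a nonzero traceless symmetric matrix span all traceless symmetric matrices. The last integral is therefore at least $\lambda^2/C$. Together with Lemma A.1, this gives, on $\{p\ge p_*\}$,
$$
\Gamma(y_0,\mathbf V)\ge\lambda^2/C,\qquad G_1\ge\tfrac13\Gamma(y_0,\mathbf V)-C(\eta+\varepsilon)\lambda^2,\qquad|G_2|\le Ca\lambda^2. \tag{A.8}
$$

*Step 4: nearly singular shapes.* Constants in this step depend on none of $\mathbf V$, $\eta$, $\varepsilon$ and $a$. Let $F_j$ be the span of the $j$ leading eigenvectors of $\mathbf V$. If $j$ is the first index for which the unit vector $\mathbf w$ is within $\eta_0$ of $F_j$, then $e^{k\xi_{\mathbf V}(\mathbf w)}\le(\sigma_j/\eta_0)^k$. Since $\prod_{j<k}(\sigma_j/\sigma_{j+1})^j=1/p$, the choice of $\mathcal N$ gives
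$$
L_{\mathbf V}\le Cp^n\prod_{j<k}(\sigma_j/\sigma_{j+1})^{4jk}=Cp^{n-4k}\qquad\text{on }\mathcal N .
$$
Also $\|\nabla\xi_{\mathbf V}\|\le\sigma_1/\sigma_k\le1/p$, and $|\xi_{\mathbf V}|\le C\Lambda$, where $\Lambda:=1+\log(1/p)$.

By (A.7), replacing $b(\mathbf r+\boldsymbol\xi_{\mathbf V})$ with $b(\mathbf r)$ changes the indicator in $\phi_1$ only for $s$ in an interval of length $C\varepsilon\Lambda^3\omega(\mathbf r)$. After this replacement, the gain is $\mu\,\mathrm E\int_{-b(\mathbf r)}^0\ell_0(s)\,ds$. This is $O(\mu\varepsilon^2\Delta\sup|\ell_0'|)$, because $\mathrm E[b(\mathbf r)]=0$. Hence
$$
|G_1|\le Cp^{n-4k-1}. \tag{A.9}
$$

Next, spread the $n$ signs as evenly as possible over the eigenvectors of $\mathbf V$, with $\lceil n/k\rceil\ge4k+2$ of them on the leading one. Then $Q\le k/4<c$, so $\mathcal A$ contains a product of caps of fixed radius around these directions. Each cap has probability at least $p/C$. The cap around the leading eigenvector has at least its null probability. Thus $\mathcal A$ has probability at least $p^{n-4k-2}/C$ under $\mathbf V$, and (A.7) gives
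$$
G_2\ge a\{C^{-1}\Lambda^{-2}p^{n-4k-2}-C\Lambda^2p^{n-4k}\}. \tag{A.10}
$$

*Step 5: choice of the constants.* They are chosen in the following order.

1. Choose $p_0$ so that, for $p\le p_0$, the second term in (A.10) is at most half the first.
2. Using (A.8), choose $a$ so that $|G_2|\le\Gamma(y_0,\mathbf V)/8$ for $p\ge p_0$.
3. Using (A.9) and (A.10), choose $p_1\le p_0$ so that $G_2>|G_1|$ for $p\le p_1$.
4. Using (A.8), choose $\eta$ and $\varepsilon$ so that $G_1\ge\Gamma(y_0,\mathbf V)/4$ for $p\ge p_1$.

Then $G_1+G_2>0$ for every $\mathbf V\ne\mathbf I$ and every $q$. □

**A.7. Proof of Proposition 4.2.** Put $W_j:=K_j+K_{j+1}$ and $W_l:=K_l+K_{l+1}$. Take small angles $\gamma_j,\gamma_l>0$ such that the numbers $x_j:=\sin\gamma_j\cos\gamma_j$ and $x_l:=\sin\gamma_l\cos\gamma_l$ satisfy $W_jx_j=W_lx_l$. By the ratio condition, $e:=|d_jx_j-d_lx_l|$ is positive.

Assign a direction to each rank other than $j,j+1,l,l+1$, and let $\mathbf S_0$ be the contribution of these ranks to $\mathbf S_K$. Let $\mathbf v,\mathbf w$ be orthonormal eigenvectors for the two largest eigenvalues of $\mathbf S_0$, and set
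$$
F:=\Big\|\mathbf S_0+\sum_{i\in\{j,l\}}W_i\Big(\cos^2\gamma_i\,\mathbf v\mathbf v'+\sin^2\gamma_i\,\mathbf w\mathbf w'-\frac1k\mathbf I\Big)\Big\|^2 .
$$
This quantity depends only on the eigenvalues of $\mathbf S_0$, so it is continuous in the assigned directions.

If each score in turn is assigned to the least loaded coordinate axis, the final loads differ by at most $K_n$. Then $\|\mathbf S_0\|\le\sqrt k\,K_n/2$, and $\sqrt F\le W_j+W_l+\sqrt k\,K_n/2<\sqrt c$. If instead all assigned directions coincide, $F$ tends to the maximum of $\|\mathbf S_K\|^2$ as the angles tend to zero, and this maximum exceeds $c$. For small angles, we can therefore choose the directions so that $F=c-e^2$.

For $i\in\{j,l\}$, let $\mathbf v_i^\pm:=\cos\gamma_i\,\mathbf v\pm\sin\gamma_i\,\mathbf w$. If ranks $i$ and $i+1$ receive directions in $\{\mathbf v_i^+,\mathbf v_i^-\}$, then $\|\mathbf S_K\|^2=F+2(\mathbf v'\mathbf S_K\mathbf w)^2$. Two cases matter.

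- Ranks $j,j+1$ both receive $\mathbf v_j^\pm$ and ranks $l,l+1$ both receive $\mathbf v_l^\mp$. Then $\mathbf v'\mathbf S_K\mathbf w=0$, so $\|\mathbf S_K\|^2=c-e^2$.
- Each pair of ranks receives both of its directions, in either order. Then $\mathbf v'\mathbf S_K\mathbf w=\pm d_jx_j\pm d_lx_l$, so $\|\mathbf S_K\|^2\ge c+e^2$.

Choose $n-2$ disjoint compact intervals of log-distances, ordered as the ranks: one for each of the two pairs and one for each remaining rank. Let $A_i^\pm\subset\mathbb R^k$ consist of the points with log-distance in the interval of pair $i$ and direction in a small cap around $\mathbf v_i^\pm$. Define sets $B_5,\dots,B_n$ in the same way for the remaining ranks. All caps have the same radius. Put
$$
h(\mathbf x,\mathbf y):=I[\mathbf x\in A_j^+,\,\mathbf y\in A_l^-]-I[\mathbf x\in A_j^-,\,\mathbf y\in A_l^+]
$$
and
$$
\phi:=\phi_K+h(\mathbf X_1,\mathbf X_2)\,h(\mathbf X_3,\mathbf X_4)\prod_{i\ge5}I[\mathbf X_i\in B_i].
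$$
For small caps, the added term equals $1$ only where $\phi_K=0$, and $-1$ only where $\phi_K=1$. So $\phi$ is a test. Under any density, its gain in power is
$$
\big(\mathrm P[A_j^+]\,\mathrm P[A_l^-]-\mathrm P[A_j^-]\,\mathrm P[A_l^+]\big)^2\prod_{i\ge5}\mathrm P[B_i].
$$
This is nonnegative, and it vanishes under sphericity.

Finally, under an elliptical law, $(T_1,\mathbf U_1)$ has density $e^{kt}f(t-\xi_{\mathbf V}(\mathbf u_1))$, where $f(t):=e^{-kt}q(t)$. Take $\mathbf V$ close to $\mathbf I$, with $\xi_{\mathbf V}$ larger on the cap around $\mathbf v_j^+$ than on the cap around $\mathbf v_j^-$. Take $f$ positive, strictly decreasing near the interval of pair $j$ and constant near that of pair $l$. Then $\mathrm P[A_j^+]>\mathrm P[A_j^-]$ and $\mathrm P[A_l^+]=\mathrm P[A_l^-]>0$, so the gain is positive. □

## REFERENCES

[1] Berger, J. O. (1976). Inadmissibility results for generalized Bayes estimators of coordinates of a location vector. *Ann. Statist.* **4** 302–333.

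[2] Bingham, C. (1974). An antipodally symmetric distribution on the sphere. *Ann. Statist.* **2** 1201–1225.

[3] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

[4] Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

[5] Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29** 972–994.

[6] Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2** 183–201.

[7] Donoghue, W. F. (1974). *Monotone Matrix Functions and Analytic Continuation.* Springer, New York.

[8] Eplett, W. J. R. (1981). The inadmissibility of linear rank tests under Bahadur efficiency. *Ann. Statist.* **9** 1079–1086.

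[9] Ghosh, S. K. and Sengupta, D. (2001). Testing for proportionality of multivariate dispersion structures using interdirections. *J. Nonparametr. Statist.* **13** 331–349.

[10] Hallin, M. and Paindaveine, D. (2006). Semiparametrically efficient rank-based inference for shape. I. Optimal rank-based tests for sphericity. *Ann. Statist.* **34** 2707–2756.

[11] Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

[12] Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* **43** 1449–1458.

[13] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

[14] John, S. (1971). Some optimal multivariate tests. *Biometrika* **58** 123–127.

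[15] Lehmann, E. L. (1986). *Testing Statistical Hypotheses*, 2nd ed. Wiley, New York.

[16] Lehmann, E. L. and Stein, C. M. (1953). The admissibility of certain invariant statistical tests involving a translation parameter. *Ann. Math. Statist.* **24** 473–479.

[17] Paindaveine, D. (2006). A Chernoff–Savage result for shape: On the non-admissibility of pseudo-Gaussian methods. *J. Multivariate Anal.* **97** 2206–2220.

[18] Portnoy, S. and Stein, C. (1971). Inadmissibility of the best invariant test in three or more dimensions. *Ann. Math. Statist.* **42** 799–801.

[19] Tyler, D. E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* **74** 579–589.

[20] Zou, C., Peng, L., Feng, L. and Wang, Z. (2014). Multivariate sign-based high-dimensional tests for sphericity. *Biometrika* **101** 229–236.

[21] *Part of results on admissibility of the well-known Wilcoxon–Mann–Whitney test* (2010). Note in the archive of the Yau Mathematical Sciences Center, archive.ymsc.tsinghua.edu.cn.
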